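# Exponentially Small Collusion in Large Groundwater Markets with Banking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study all sub-game perfect equilibria of the groundwater banking game of Cialenco and Ludkovski, for $J$ risk-neutral agents with discounting, a rollover cap, smooth demand and i.i.d. recharge. Let $\tau$ bound the volume that an agent trades when all agents bank equally. If recharge has a bounded density, every equilibrium at every horizon loses at most $C(J^{-1/2}+e^{-c/\tau})$ of welfare per agent. We then determine the exact exponent, assuming an infinite horizon, a continuous recharge density, active banking with a slack cap, and finitely many nondegenerate agent types. As $J\to\infty$, the worst equilibrium loss stays positive for every $\tau>0$. It equals $\exp(-(1+o(1))/(g\tau))$ as $\tau\to0$, where $g$ is given explicitly by the one-dimensional competitive solution. Pure stationary Markov equilibria attain this rate. The cause is a logarithmic singularity at the stock level where reserves run out. If competitive stocks stay away from that level and $\tau$ is small, the loss vanishes as $J\to\infty$.

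**Keywords:** groundwater market, water banking, sub-game perfect equilibrium, collusion, competitive storage.

**MSC2020:** 91B76, 91A15, 91A25.  **JEL:** C73, Q25, D43.

## 1 Introduction

This paper asks how far the equilibria of a groundwater market with banking can be from the competitive outcome. In the model of Cialenco and Ludkovski [CL], farmers receive random pumping rights and choose strategically how many to carry forward. They trade the rest at a clearing price. The authors compute a Markov equilibrium for two farmers. For more agents they expect multiplicity, and they leave open the problem of describing the range of equilibria. Without such a description, a computed equilibrium says little about what a basin might do. For example, farmers who observe each other's accounts might sustain a hoarding cartel.

We measure this range by its largest welfare loss and its largest price distortion. Throughout, agents are risk-neutral and discount the future, balances are capped, demand is smooth and recharge is i.i.d. The key parameter is the traded volume $\tau$, defined in (2.2). There are three contributions.

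First, Theorem 2.1 bounds all equilibria, including mixed and history-dependent ones, uniformly in the horizon. If recharge has a bounded density, the loss per agent is at most $C(J^{-1/2}+e^{-c/\tau})$. In a large market, collusion therefore costs less than any power of the traded volume.

Second, Theorem 2.2, the main result, identifies the exponent. It assumes an infinite horizon, active banking with a slack cap, a continuous density, and finitely many nondegenerate types. The worst loss in a large market is then
$$\exp\Big(-\frac{1+o(1)}{g\tau}\Big),\qquad \tau\to0,$$
with $g$ given by (2.5). The worst loss is positive for every $\tau>0$, and no further patience is required. Pure stationary Markov equilibria attain the same exponent, so the Markov restriction does not select the competitive outcome.

Third, Theorem 2.3 locates the cause. Suppose the horizon is infinite, banking is active and the cap is slack. If competitive stocks avoid the level at which banking starts, and $\tau$ is small, then the loss of every equilibrium tends to zero as $J\to\infty$. Replacing a continuous recharge law by a few discrete values can thus remove the effect.

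### 1.1 Existing Literature on Strategic Banking and Storage

Our benchmark is the competitive storage model of Scheinkman and Schechtman [SS] and Deaton and Laroque [DL]. Hahn [H] showed that market power in a permit market is governed by the volume a firm needs to trade. Liski and Montero [LM] treat storable permits with one large agent and a competitive fringe.

For competing storage operators, Cruise, Flatley and Zachary [CFZ] study Cournot equilibria. Jiang, Nie and Skoulakis [JNS] obtain the tight welfare ratio $(n+1)^2/(n(n+2))$ for $n$ batteries and linear prices. In both papers a strategy does not react to rivals' past actions. Eschenbaum and Greber [EG] study Markov equilibria of a finite-horizon storage game. Closest to our question, Balakin and Roger [BR] construct collusive equilibria for two storage operators with random demand.

It is known that large dynamic markets with observed actions can sustain collusion; see Green [G] and Lambson [L]. We know of no earlier exponential bound, or sharp asymptotics, for the whole equilibrium set of a stochastic storage game.

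Our construction borrows player-specific punishment paths from Abreu [A] and the pooling of incentive constraints from Bernheim and Whinston [BW]. The idea of storing a history in a continuous action is taken from Barlo, Carmona and Sabourian [BCS].

## 2 Model and Dynamic Equilibrium

We use the banking game of [CL, Sections 2.4–2.5], with linear utility and a cap on balances, as in their calibrated study. We do not use their existence theorems. All aggregate quantities are averages per agent.

### 2.1 The recharge process and allocations

Dates are $t=1,\dots,T$ with $T\le\infty$, and the discount factor is $\beta\in(0,1)$. The recharges $R_t$ are i.i.d., and their support has finite endpoints $\underline r<\bar r$. Agent $j$ receives rights $\theta_j(R_t)$, where $J^{-1}\sum_j\theta_j(r)=r$.

After seeing $R_t$ and all past actions, the agents simultaneously choose balances $b_{j,t}\in[0,K]$. We set $b_{j,0}=0$, and $b_{j,T}=0$ if $T<\infty$. The average bank, stock and consumption are
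$$B_t=\frac1J\sum_jb_{j,t},\qquad W_t=B_{t-1}+R_t,\qquad X_t=W_t-B_t .$$

### 2.2 Profit function

Agent $j$ has a strictly concave profit function $G_j$. Let $\Pi_j(p)=\max_x\{G_j(x)-px\}$, with maximizer $D_j(p)$, and let $\Pi$ and $D$ be the averages over $j$.

We assume that $D$ has a positive $C^1$ inverse $P$ on $[\underline r-K,\bar r+K]$, with $-\bar a\le P'\le-\underline a<0$. If $K>\underline r$, negative consumption stands for outside supply. The clearing price is $p_t=P(X_t)$. The average profit is $G(X_t)$, where $G'=P$ and
$$\Pi(p)+pX\ge G(X),\quad\text{with equality at }p=P(X).\tag{2.1}$$

Put $h_j(p,r)=\Pi_j(p)+p\theta_j(r)$ and $h(p,r)=\Pi(p)+pr$. Agent $j$ maximizes
$$\mathbb E\sum_{t\ge1}\beta^t\big[h_j(p_t,R_t)+p_t(b_{j,t-1}-b_{j,t})\big].$$
We write
$$h_j=h+\tau\chi_j,\qquad \sum_j\chi_j=0,\qquad \eta_j:=\partial_p\chi_j,\qquad|\eta_j|\le1.\tag{2.2}$$
Thus $\tau\eta_j=(\theta_j(r)-r)-(D_j(p)-D(p))$ is the net sale of agent $j$ when all agents hold equal balances.

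### 2.3 The competitive benchmark

Let $\varphi$ be continuous and nonincreasing on $[0,K]$. The function $B\mapsto P(W-B)-\varphi(B)$ is strictly increasing. Hence exactly one $B=\mathsf B_\varphi(W)\in[0,K]$ makes it nonnegative if $B<K$ and nonpositive if $B>0$. Put $\mathsf p_\varphi(W)=P(W-\mathsf B_\varphi(W))$.

Both $\mathsf B_\varphi(W)$ and $W-\mathsf B_\varphi(W)$ are nondecreasing in $W$. Raising $\varphi$ by at most $\lambda$ weakly raises $\mathsf B_\varphi$, and raises $\mathsf p_\varphi$ by at most $\lambda$. As in [DL], the map $\varphi\mapsto\beta\,\mathbb E\,\mathsf p_\varphi(\cdot+R)$ is therefore a monotone contraction. Its fixed point $\phi$ is $\bar a$-Lipschitz. Write
$$\mathsf B=\mathsf B_\phi,\qquad\mathsf p=\mathsf p_\phi,\qquad y(W,B)=P(W-B)-\phi(B).$$
So $y$ is the cost of carrying one unit forward. For $T<\infty$ we iterate backward from $\phi_{T-1}=\beta\,\mathbb EP(\cdot+R)$ and suppress the time index.

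The competitive path follows $B^*_t=\mathsf B(W^*_t)$. It starts at $B_0^*=0$ unless we say otherwise. Along the path started at $B$, define
$$U(B)=\mathbb E\sum_{t\ge1}\beta^tG(X_t^*),\qquad M_j(B)=\mathbb E\sum_{t\ge1}\beta^t\chi_j(p_t^*,R_t).$$
These functions are Lipschitz. For any adapted path with the same start, concavity and summation by parts give
$$U(B_0)-\mathbb E\sum_t\beta^tG(X_t)\ \ge\ \mathbb E\sum_t\beta^t(B_t-B_t^*)\,y(W_t^*,B_t^*).\tag{2.3}$$
Every term on the right is nonnegative, so the competitive path is efficient.

### 2.4 Sub-game perfect equilibria

An *equilibrium* is a sub-game perfect equilibrium in behavior strategies. A *Markov equilibrium* is one in which each action is a time-independent, nonrandom Borel function of $R_t$ and the agents' current holdings.

A *node* is a history at which balances are chosen. Let $\bar B$ be the expected average bank that the equilibrium prescribes at a node. The welfare loss and the largest price distortion are
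$$\ell=U(0)-\mathbb E\sum_t\beta^tG(X_t),\qquad Q=\sup_{\text{nodes}}\big|P(W-\bar B)-\mathsf p(W)\big|.$$
Put $\varepsilon=1/J$ for a pure equilibrium and $\varepsilon=J^{-1/2}$ otherwise.

**Theorem 2.1.** *Suppose that $R_t$ has a bounded density. There are constants $c,C>0$, depending only on $P,K,\beta$ and the recharge law, such that for all $J$, $T$ and $\tau>0$, every equilibrium satisfies*
$$\ell+Q^2\le C\big(\varepsilon+e^{-c/\tau}\big).$$

The sharp result uses three assumptions.

- **(A)** $T=\infty$ and $\phi(K)<P(\bar r)<\phi(0)$.
- **(B)** $R_t$ has a density $f$ that is continuous on $\mathbb R$ and positive on $(\underline r,\bar r)$.
- **(C)** There are $I$ types with $J/I$ agents each. Type $k$ has $\chi_k(p,r)=\pi_k(p)+p\,\vartheta_k(r)$, with $\pi_k\in C^1$ and $\vartheta_k$ continuous on $\mathbb R$. The functions $h$ and $\chi_k$ stay fixed as $J$ and $\tau$ vary.

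Assumption (A) says that the competitive market sometimes banks and never reaches the cap. It yields a *banking threshold* $w\in(\underline r,\bar r)$ with $P(w)=\phi(0)$, and $\mathsf B(W)>0$ exactly when $W>w$. Under (A)–(C), $\phi$ and $M_k$ are $C^1$. These facts are proved in Lemma A.1.

Let $a=-P'(w)$ and $a_t=-P'(X_t^*)$. Set $x_0^k=0$ and
$$x_t^k=\mathbf 1_{\{W_t^*>w\}}\,\frac{a_t\big(x_{t-1}^k+\eta_k(p_t^*,R_t)\big)+M_k'(B_t^*)}{a_t-\phi'(B_t^*)}.\tag{2.4}$$
Above the threshold, holding $\tau x_t^k$ more than the average makes type $k$ indifferent, to first order, to the size of the average bank. At the threshold this hedge is unavailable. The remaining exposure, and the density of reaching the threshold, are
$$z_t^k=x_{t-1}^k+\eta_k\big(P(w),w-B_{t-1}^*\big)+\frac{M_k'(0)}a,\qquad f_t=f(w-B_{t-1}^*).$$
By linearity, $\sum_kz_t^k=0$. Define
$$g_k=\mathbb E\sum_{t\ge1}\beta^tf_t|z_t^k|,\qquad g=\frac1{2I}\sum_kg_k,\tag{2.5}$$
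$$\overline\Lambda(\tau)=\limsup_{J\to\infty}\ \sup_{\text{equilibria}}\ell,\qquad \underline\Lambda(\tau)=\liminf_{J\to\infty}\ \sup_{\text{Markov equilibria}}\ell .$$

**Theorem 2.2.** *Assume (A)–(C), and that $g_k>0$ for every type.*

*(a) For every $\tau>0$, Markov equilibria exist for all large $J$. The infimum of their losses tends to zero as $J\to\infty$, but $\underline\Lambda(\tau)>0$.*

*(b) We have*
$$\lim_{\tau\to0}\tau\log\underline\Lambda(\tau)=\lim_{\tau\to0}\tau\log\overline\Lambda(\tau)=-\frac1g .$$
*The same limits hold with $Q^2$ in place of $\ell$.*

**Theorem 2.3.** *Assume (A). Suppose that $|W_t^*-w|$ is bounded away from zero over all dates and all recharge sequences in the support. Then there are $\tau_0,C>0$ such that $\ell\le C\varepsilon$ for every $J$, every $\tau\le\tau_0$ and every equilibrium.*

The proofs are in Appendix A. Theorems 2.1 and 2.3 make no claim about existence.

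## 3 Comparative Statics

### 3.1 The banking threshold

The following informal calculation explains the exponent. Suppose that threats can make the average agent accept a carrying loss $S$. If the stock is at distance $\xi$ from $w$, this supports a price increase of about $\min(\sqrt S,S/|\xi|)$. Averaging over a continuous recharge law gives $S\log(1/S)$.

These price changes redistribute income in proportion to the traded volume. They therefore generate a threat of size $g\tau S\log(1/S)$. The scheme enforces itself when
$$S\le g\tau\,S\log(1/S),\qquad\text{that is, when}\qquad S\le e^{-1/(g\tau)}.$$
The gap equation of superconductivity has the same logarithmic form.

Suppose instead that recharge takes finitely many values $r$, and that $w$ lies in none of the intervals $[r,r+K]$. Then the logarithm is absent, and Theorem 2.3 applies under (A).

### 3.2 Allocations and discounting

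Since $f_1=f(w)>0$, we have $g_k>0$ whenever the number $z_1^k=\eta_k(P(w),w)+M_k'(0)/a$ is nonzero.

For example, take linear demand and two types with the same technology and allocations $r\pm\tau$. An extra unit of initial bank raises total future consumption by at most one unit, so $|M_k'(0)|\le\beta a$. Hence $|z_1^k|\ge1-\beta$ and $g\ge\frac12\beta(1-\beta)f(w)$.

Assumption (A) can always be met by a choice of $\beta$. At $\beta_0=P(\bar r)/\mathbb EP(R)$ we have $\phi(K)<\phi(0)=P(\bar r)$. By continuity and the bound $\phi(0)\ge\beta\,\mathbb EP(R)$, (A) holds for $\beta$ slightly above $\beta_0$.

## 4 Conclusion

Under our assumptions, a large market with little trade is described accurately by a one-dimensional competitive model, whichever equilibrium is played. With continuous recharge and an infinite horizon the description is not exact, and Theorem 2.2 gives the exponential rate of the discrepancy. Risk aversion, serially correlated recharge and uncapped balances are not covered here.

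## Appendix A. Proofs

The positive constants $c,C$ may change from line to line. They do not depend on $J$, $T$, $\tau$, the equilibrium, or the small parameters $\zeta,S$ below. Put $\omega(s)=s\log(2+1/s)$ and $\omega(0)=0$. For a stock $W$ and a bank $B$, write $\delta=B-\mathsf B(W)$ and, under (A), $\xi=W-w$.

### A.1 Preliminary estimates

**Lemma A.1.** *Assume (A).*

1. *There is $w\in(\underline r,\bar r)$ with $P(w)=\phi(0)$, and $\mathsf B(W)>0$ exactly when $W>w$. Also $y(W,K)\ge c$ and $\mathsf B\le K-c$.*
2. *The difference quotients of $\phi$ are at most $-c$. Those of $\mathsf B$ on $\{W\ge w\}$ lie in $[c,1-c]$.*
3. *Under (B) and (C), $\phi$ and $M_k$ are $C^1$.*

*Proof.* (1) Since $\mathsf p(W)\le\max(P(W),\phi(0))$, we have $\phi(0)\le\beta\max(P(\underline r),\phi(0))$. So $\phi(0)<P(\underline r)$, which together with (A) gives $w$. Next, $y(W,K)\ge P(\bar r)-\phi(K)>0$. Since $y$ is Lipschitz, $\mathsf B\le K-c$.

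(2) Put $d=(w-\underline r)/3$, and call a year *dry* if $R\le w-2d$. Dry years have positive probability. Suppose that $\phi$ has difference quotients at most $-c_n<0$ on $[0,nd]\cap[0,K]$. This is vacuous for $n=0$.

On $\{\mathsf B\le nd\}$, the quotients of $\mathsf p$ are then at most $-(1/\underline a+1/c_n)^{-1}$. Indeed, $\mathsf p=P$ below $w$, and $W=P^{-1}(\mathsf p)+\phi^{-1}(\mathsf p)$ above it. If $B\le(n+1)d$ and $R$ is dry, then $\mathsf B(B+R)\le(B+R-w)^+\le nd$. So $\phi=\beta\,\mathbb E\mathsf p(\cdot+R)$ has the property for $n+1$. Finitely many steps cover $[0,K]$. The claim for $\mathsf B$ follows from $P(W-\mathsf B)=\phi(\mathsf B)$.

(3) We have
$$M_k(B)=\beta\int\big[\pi_k(\mathsf p(B+r))+M_k(\mathsf B(B+r))+\mathsf p(B+r)\vartheta_k(r)\big]f(r)\,dr .$$
Each term, like $\phi$, is the convolution of a Lipschitz function with an integrable function of compact support. Such a convolution is $C^1$. ∎

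**Lemma A.2.** *Let $s>0$, $\lambda\ge0$ and $q=P(W-B)-\mathsf p(W)$.*

*(a) If $B(y(W,B)-\lambda)\le s$, then*
$$q\le\lambda+\frac{Cs}{\sqrt s+|y(W,0)|}.$$
*If $(K-B)(-y(W,B)-\lambda)\le s$, the same bound holds for $-q$ with $y(W,K)$ in the denominator. If $W=B_-+R$ and $R$ has a bounded density, each fraction has expectation at most $C\omega(s)$.*

*(b) Assume (A)–(C), and put $a'=a-\phi'(0)$. As $(\xi,\delta)\to0$ with $\delta\ge0$,*
$$B\,y(W,B)=(1+o(1))\,\delta\,(a|\xi|+a'\delta).$$

*(c) Assume (A)–(C), and let $W=B_-+R$. Suppose that $B(y(W,B)-\lambda)\le s$ and $\delta\le\zeta$ whenever $|\xi|\le\zeta$. Then, uniformly as $(s,\zeta)\to0$,*
$$\mathbb E\big[a\delta^+;|\xi|\le\zeta\big]\le\big(f(w-B_-)+o(1)\big)\,\omega(s)+C\lambda\zeta .$$

*Proof.* Put $y_0=y(W,\mathsf B(W))$.

(a) Suppose that $q'=q-\lambda>0$. Then $\delta\ge q'/\bar a$, $y_0\ge0$ and $y(W,B)\ge y_0+q$. So $(\mathsf B+q'/\bar a)(y_0+q')\le s$, which gives $q'(q'+y_0+\bar a\mathsf B)\le\bar as$. Since $|y(W,0)|\le y_0+2\bar a\mathsf B$, the bound follows. The second case is symmetric. Finally, $y(W,0)$ and $y(W,K)$ are bounded and have bounded densities, and integration gives $C\omega(s)$.

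(b) We have $y(W,B)=y_0+(a'+o(1))\delta$. If $\xi\le0$, then $\mathsf B=0$ and $y_0=(a+o(1))|\xi|$. If $\xi>0$, then $y_0=0$ and $a'\mathsf B=(a+o(1))\xi$. Multiply by $B=\mathsf B+\delta$.

(c) Since $B\le|\xi|+\delta$, part (b) gives $a\delta^+\le(1+o(1))s/|\xi|+C\lambda$. Use this for $|\xi|>\sqrt s$. Elsewhere use $\delta\le C(\lambda+\sqrt s)$, from (a). Integrate against the density $f(w+\xi-B_-)=f(w-B_-)+o(1)$. ∎

### A.2 Proof of Theorem 2.1

Since $\ell$ and $Q$ are bounded, we may assume $\tau\le1$. Fix an equilibrium. Agents randomize independently, so at every node
$$\mathbb E|B-\bar B|\le2K\varepsilon,\tag{A.1}$$
whatever a single deviating agent does. Put $\bar p=P(W-\bar B)$ and $\bar q=\bar p-\mathsf p(W)$. Let $\Delta$ be the supremum, over all end-of-period histories, of the expectation of $|\bar q|$ at the next node.

*A guaranteed continuation payoff.* Take an end-of-period history and relabel its date as $0$. Let the average bank be $B_0$, and let agent $j$ hold $b$. Suppose that from then on she holds the competitive bank started at $B_0$, plus $\tau x_t$. Here $x$ is a bounded adapted process with $x_0=0$ that keeps her balance feasible. By (2.1), she earns at least
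$$U(B_0)+(b-B_0)\beta\,\mathbb Ep_1+\tau M_j(B_0)+\tau Z_j,\tag{A.2}$$
where
$$Z_j=\mathbb E\sum_{t\ge1}\beta^t\big[\chi_j(p_t,R_t)+p_t(x_{t-1}-x_t)\big]-M_j(B_0).\tag{A.3}$$
The prices here are those that arise when the others follow the equilibrium.

By (A.1), $|\beta\,\mathbb Ep_1-\phi(B_0)|\le\beta\Delta+C\varepsilon$ and $\mathbb E|\delta_t|\le C(\Delta+\varepsilon)$. Since $\mathsf B$ is 1-Lipschitz, $p_t$ is within $2\bar a\sum_{n\le t}|\delta_n|$ of the competitive price started at $B_0$. Hence
$$|Z_j|\le C(\Delta+\varepsilon)\quad\text{when }x\equiv0.\tag{A.4}$$

*The pooled incentive constraint.* At a nonterminal node, the average equilibrium payoff is at most $G(W-\bar B)+U(\bar B)+C\varepsilon$. Suppose that agent $j$, whose previous balance is $b_{j,-}$, deviates to $b$ and continues as above. She gets at least
$$h_j(\bar p,R)+\bar p(b_{j,-}-b)+U(\bar B)+(b-\bar B)\phi(\bar B)-\beta\Delta|b-\bar B|+\tau M_j(\bar B)+\tau\mathbb EZ_j-C\varepsilon .$$
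Average these $J$ separate deviations. The first two terms average to $G(W-\bar B)+\bar p(\bar B-b)$, and the $M_j$ cancel. No deviation is profitable, so
$$(\bar B-b)\,y(W,\bar B)-\beta\Delta|\bar B-b|\le-\frac\tau J\sum_j\mathbb EZ_j+C\varepsilon .\tag{A.5}$$

*Closing the estimate.* With $x\equiv0$, the right side of (A.5) is at most
$$s:=C_1(\tau\Delta+\varepsilon),$$
for a large constant $C_1\ge1$. Take $b=0$ and $b=K$, and apply Lemma A.2(a) with $\lambda=\beta\Delta$. At every nonterminal node,
$$|\bar q|\le\beta\Delta+\sum_{b\in\{0,K\}}\frac{Cs}{\sqrt s+|y(W,b)|},\tag{A.6}$$
while $\bar q=0$ at terminal nodes. In particular $\Delta\le C\sqrt s$. Together with (A.2) at the initial history, this gives
$$Q\le C\sqrt s,\qquad\ell\le s .\tag{A.7}$$

So far we have not used the density. Using it in (A.6) gives $\Delta\le C\omega(s)$, hence $s\le C_2\tau\,\omega(s)+C_1\varepsilon$. Therefore either $s\le2C_1\varepsilon$ or $\log(2+1/s)\ge1/(2C_2\tau)$. Since $s$ is bounded, the second case gives $s\le Ce^{-1/(2C_2\tau)}$. Now apply (A.7). ∎

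### A.3 Proof of Theorem 2.3

The bound $\Delta\le C\sqrt s$ gives $s\le C(\tau^2+\varepsilon)$. By Lemma A.1(2), $\mathsf B$ is a strict contraction. So we can fix $\zeta>0$ such that $|W_t-w|\ge c$ whenever $|\delta_n|\le\zeta$ for all $n<t$ and the recharges lie in the support.

Let $\mathcal H$ be the set of end-of-period histories with recharges in the support and all $|\delta_n|\le\zeta$. For small $\tau$ and large $J$, (A.7) gives $|\bar B-\mathsf B(W)|\le\zeta/2$ at every node. By (A.1), under any unilateral deviation, play leaves $\mathcal H$ with probability at most $C\varepsilon$ per date.

We may therefore repeat Section A.2 at the nodes that follow $\mathcal H$, with $\Delta$ defined as a supremum over $\mathcal H$. This only changes the constants in front of $\varepsilon$. At these nodes $|y(W,0)|$ and $|y(W,K)|$ are at least $c$, so (A.6) gives $\Delta\le Cs$. Hence $s\le C\tau s+C\varepsilon$, and $\ell\le s\le C\varepsilon$ for small $\tau$. Bounded $J$ is covered by enlarging $C$. ∎

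### A.4 The hedging lemma

From now on, assume the hypotheses of Theorem 2.2. For small $\zeta>0$, define $\tilde x^k$ by (2.4) with the indicator of $\{W_t^*>w+\sqrt\zeta\}$. Define $\tilde z^k$ from $\tilde x^k$ as $z^k$ was defined from $x^k$.

By Lemma A.1(2), all these processes are uniformly bounded. For each date and recharge path, $\tilde z_t^k=z_t^k$ once $\zeta$ is small. Hence
$$\mathbb E\sum_t\beta^t|\tilde z_t^k-z_t^k|\to0\quad\text{as }\zeta\to0.\tag{A.8}$$
We call the event $\{|W_t^*-w|\le\sqrt\zeta\}$ the *window*.

**Lemma A.3.** *Let $(B_t)$ be adapted to a filtration in which each $R_t$ is independent of the past. Suppose that $B_0\le\zeta$ and $|\delta_t|\le\zeta$ for all $t$. Then $|B_t-B_t^*|\le C\zeta$, and the quantity (A.3) with $x=\tilde x^k$ equals*
$$Z_k=\mathbb E\sum_t\beta^t\,a\delta_t\,\hat z_t$$
*for some $|\hat z_t|\le C$. Uniformly as $\zeta\to0$, we have $\hat z_t=o(1)$ above the window and $\hat z_t=\tilde z_t^k+o(1)$ in the window.*

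*Proof.* The first claim follows from $|B_t-B_t^*|\le\zeta+(1-c)|B_{t-1}-B_{t-1}^*|$. Drop the index $k$ and put
$$F_t(B)=\chi\big(P(W_t-B),R_t\big)+P(W_t-B)(\tilde x_{t-1}-\tilde x_t)+M(B)+\tilde x_t\phi(B).$$
If $\tilde x_t\ne0$, then $W_t>w$ and $y(W_t,\mathsf B(W_t))=0$. Therefore
$$\beta\,\mathbb E_{t-1}F_t(\mathsf B(W_t))=M(B_{t-1})+\tilde x_{t-1}\phi(B_{t-1}).$$
Telescoping gives $Z=\mathbb E\sum_t\beta^t[F_t(B_t)-F_t(\mathsf B(W_t))]$. The derivative of $F_t$ is
$$F_t'(B)=-P'(W_t-B)\big[\eta(P(W_t-B),R_t)+\tilde x_{t-1}-\tilde x_t\big]+M'(B)+\tilde x_t\phi'(B).$$
Above the window, this expression vanishes when $(W_t,B)$ is replaced by $(W_t^*,B_t^*)$, by (2.4). In the window, $\tilde x_t=0$, and the relevant $(W_t,B,R_t)$ is within $C\sqrt\zeta$ of $(w,0,w-B_{t-1}^*)$. At that point the expression equals $a\tilde z_t$. The mean value theorem and uniform continuity finish the proof. ∎

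### A.5 Proof of Theorem 2.2: the upper bound

Keep the notation of Section A.2. In this section $o(1)$ tends to zero with $\zeta$. Given a small $\zeta$, the proof of Theorem 2.1 lets us take $\tau$ so small and $J$ so large that
$$\tau\le\zeta^2,\qquad 2s\le e^{-1/\zeta^2}$$
for every equilibrium. Then $\Delta\le\zeta^2$, and $\bar\delta=\bar B-\mathsf B(W)$ satisfies $|\bar\delta|\le\zeta/4$ at every node. Define
$$s_0=\varepsilon+\sup\big\{\bar B\,(y(W,\bar B)-\beta\Delta)^+:\ \text{nodes with }\bar B\le\zeta/2\big\}\le2s .$$

Lemma A.2(a) and (A.5) give the following facts.

- At every node, $-\bar q\le\beta\Delta+Cs$, because $y(W,K)\ge c$.
- If $|\xi|>\zeta/4$, then $\bar q\le\beta\Delta+Cs/\zeta$.
- If $\xi<-\zeta/4$, then $0\le\bar\delta\le Cs/\zeta$, because $y-\beta\Delta\ge c\zeta$.
- If $|\xi|\le\zeta/4$, then $\bar B\le\zeta/2$, so the upper bounds of Lemma A.2 apply with $s_0$ in place of $s$.

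Hence $\Delta\le\beta\Delta+C\omega(s_0)+Cs/\zeta$. Since $\varepsilon\le s_0\le\zeta^2\omega(s_0)$ and $s=C_1(\tau\Delta+\varepsilon)$, we obtain
$$\Delta\le C\omega(s_0),\qquad s\le C\zeta^2\omega(s_0).\tag{A.9}$$
Condition on any end-of-period history, with average bank $B_-$. The same four facts and Lemma A.2(c) now give
$$\begin{aligned}
&\mathbb E|\bar\delta|\le C\omega(s_0),\\
&\mathbb E\big[|\bar\delta|;\xi<-\zeta/4\big]+\mathbb E\big[\bar\delta^-;|\xi|\le2\sqrt\zeta\big]=o(1)\,\omega(s_0),\\
&\mathbb E\big[a\bar\delta^+;|\xi|\le2\sqrt\zeta\big]\le\big(f(w-B_-)+o(1)\big)\,\omega(s_0).
\end{aligned}\tag{A.10}$$

At a node with $\bar B\le\zeta/2$, apply (A.5) with $b=0$, letting each agent of type $k$ use $x=\tilde x^k$. This is feasible. When $\tilde x_t^k\ne0$, the competitive bank from any start lies in $[c\sqrt\zeta,K-c]$, while $\tau|\tilde x_t^k|\le C\zeta^2$.

By (A.1), the event $B_0>\zeta$ has probability at most $C\varepsilon/\zeta$, and so does each event $|\delta_t|>\zeta$. Discard the event $B_0>\zeta$. From the first date with $|\delta_t|>\zeta$ onward, replace the path by the competitive policy. This changes $\mathbb EZ_j$ by at most $C\varepsilon/\zeta$, and it replaces each $\delta_t$ by itself or by zero.

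Lemma A.3 applies to the modified path. In the window $|\xi|\le2\sqrt\zeta$, and below it $\xi<-\zeta/4$. Also $f(w-B_{t-1})=f_t+o(1)$, and $\tilde z_t^k$ is known at date $t-1$. So (A.1), (A.8) and (A.10) give
$$-\mathbb EZ_j\le\Big(\mathbb E\sum_t\beta^tf_t(z_t^k)^-+o(1)\Big)\omega(s_0)+C\varepsilon/\zeta .$$
Since $\sum_kz_t^k=0$, the leading coefficients average to $g$. Thus (A.5) yields
$$s_0\le\tau\,(g+o(1))\,\omega(s_0)+C\varepsilon/\zeta .$$

Fix $\gamma>g$, and choose $\zeta$ so that $g+o(1)\le\gamma$. Along any sequence of equilibria with $J\to\infty$, each limit point $\bar s$ of $s_0$ satisfies $\bar s\le\gamma\tau\,\omega(\bar s)$. For small $\tau$ this forces $\bar s\le2e^{-1/(\gamma\tau)}$. By (A.7) and (A.9),
$$\limsup_{\tau\to0}\tau\log\overline\Lambda(\tau)\le-1/\gamma,$$
and the same holds for $Q^2$. Let $\gamma\downarrow g$. ∎

### A.6 Proof of Theorem 2.2: the Markov equilibria

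Fix $\gamma\in(0,g)$, and choose $\rho\in(0,1)$ such that
$$g_\rho:=\frac1{2I}\sum_k\mathbb E\sum_t(\beta\rho)^tf_t|z_t^k|>\gamma .$$
Let $S$ be small, with $S\le e^{-1/(\gamma\tau)}$. Put
$$L=S\log(1/S),\qquad\zeta=\log^{-2}(1/S).$$
Then $S\le\gamma\tau L$ and $\zeta L=o(S)$. In this section $o(1)$ refers to $S\to0$, uniformly in $\tau$, and constants may depend on $\gamma$ and $\rho$.

**Step 1: hoarding plans.** A *schedule* is a sequence of Borel functions $u_t=u_t(R_1,\dots,R_{t-1})$ with $|2u_t-1|\le\rho^t$. Its continuation $u^r$ after a first recharge $r$ is again a schedule, and satisfies the stronger bound $|2u_t^r-1|\le\rho^{t+1}$. Put
$$\Upsilon(B)=\min\{\zeta,(S/B-S/\zeta)^+\},\qquad\Upsilon(0)=\zeta .$$
This function is continuous and nonincreasing. It vanishes for $B\ge\zeta$, and $B\Upsilon(B)\le S$.

The contraction argument of Section 2.3, started from $\phi$, gives continuous nonincreasing functions $\phi^u\ge\phi$ with
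$$\phi^u(B)=\beta\,\mathbb E\,\mathsf p_{\phi^{u^R}+u_1\Upsilon}(B+R).$$
The *plan* $(B_0,u)$ banks $B_1=\mathsf B_{\phi^{u^{R_1}}+u_1\Upsilon}(W_1)$ and then follows the plan $(B_1,u^{R_1})$.

Let $\lambda_0=\sup_{u,B}(\phi^u-\phi)$. Along any plan, $\delta_t\ge0$ and $B_t(y(W_t,B_t)-\lambda_0)\le u_tS$. Lemma A.2(a) gives $\lambda_0\le\beta(\lambda_0+CL)$. Hence, for a constant $C_3$,
$$0\le\phi^u-\phi\le\lambda:=C_3L,\qquad0\le\delta_t\le C\sqrt S,\qquad\mathbb E_{t-1}\delta_t\le CL .$$
In particular the cap is slack. So the carrying cost $\nu_t=p_t-\beta\,\mathbb E_tp_{t+1}$ satisfies $\nu_t\ge u_t\Upsilon(B_t)$, with equality if $B_t>0$.

If $B_t>0$, then $p_t\le\phi(0)+\lambda+\zeta$, so $X_t\ge w-C\zeta$. If $W_t>w+C\zeta$, then $B_t\ge\zeta$ and $\nu_t=0$. Consequently
$$0\le B_t\nu_t\le S\,\mathbf 1_{\{|W_t-w|\le C\zeta\}},\qquad\mathbb E\sum_t\beta^tB_t\nu_t\le CS\zeta,\tag{A.11}$$
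$$B_t\le(B_{t-1}-d)^+\quad\text{in every dry year}.\tag{A.12}$$

**Step 2: the value of a plan.** Let $\Phi_k(B,u)=\mathbb E\sum_t\beta^th_k(p_t,R_t)$ along the plan $(B,u)$. We claim that, uniformly over schedules and $B\le\zeta$,
$$\Phi_k(B,u)=U(B)-B\phi(B)+\tau M_k(B)+\tau L\big[\Gamma_k(u)+o(1)\big],\tag{A.13}$$
where $\Gamma_k(u)=\mathbb E\sum_t\beta^tu_tf_tz_t^k$.

Consider first the common part $h$. Since $h(p_t,R_t)=G(X_t)+p_t(B_t-B_{t-1})$,
$$\mathbb E\sum_t\beta^th(p_t,R_t)=\mathbb E\sum_t\beta^t\big[G(X_t)+B_t\nu_t\big]-B\phi^u(B).\tag{A.14}$$
By (A.11), this is at most $U(B)-B\phi(B)+CS\zeta$. Applying (2.1) along the competitive path from $B$, and using $\nu_t\ge0$, shows that it is at least $U(B)-B\phi^u(B)$. Since $B\lambda=o(S)$, it equals $U(B)-B\phi(B)+o(S)$.

Now consider $\chi_k$. The hedge $\tilde x^k$ has zero expected gain, because $\nu_t=0$ whenever $\tilde x_t^k\ne0$. So Lemma A.3 evaluates $\mathbb E\sum_t\beta^t\chi_k-M_k(B)$. Below the window $\delta_t=0$, and the contribution from above the window is $o(L)$. By (A.8), it remains to show that
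$$\mathbb E_{t-1}[a\delta_t;\text{window}]=L\,(u_tf_t+o(1)).$$

The upper bound is Lemma A.2(c), with $s=u_tS$ and radius $2\sqrt\zeta$. For the lower bound, let $|\xi|\le\zeta^2$; this event lies in the window. Then $B_t\le C\zeta^2$ and
$$u_t\Upsilon(B_t)\le\nu_t\le y(W_t,B_t)\le C\zeta^2 .$$
Since $u_t\ge(1-\rho)/2$, we have $\Upsilon(B_t)<\zeta$. Hence $B_t\,y(W_t,B_t)\ge u_tS(1-C\zeta)$, and Lemma A.2(b) gives
$$\delta_t\ge\frac{(1-o(1))\,u_tS}{a|\xi|+C\sqrt S}\qquad\text{for }|\xi|\le\zeta^2.\tag{A.15}$$
Integrate, using $2\log(\zeta^2/\sqrt S)\sim\log(1/S)$. This proves (A.13).

**Step 3: balances and punishments.** Consider any date of any plan. Let $B$ be the planned bank, $p$ the price, $v$ the continuation schedule, and $\nu=p-\phi^v(B)\ge0$. We construct balances $b_k$ and schedules $v^k$ such that the $b_k$ average to $B$, $0\le b_k\le\min(K,CB)$, and
$$p\ge\phi^{v^k}(B),\qquad\Phi_k(B,v)-b_k\nu-\Phi_k(B,v^k)\ge c\tau L .\tag{A.16}$$

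*Case $\nu\ge\lambda$.* Here $B<\zeta$. Put $v_t^k=\frac12(1-\rho^t\operatorname{sgn}z_t^k)$ and $\sigma_k=\Gamma_k(v)-\Gamma_k(v^k)$. Since $|2v_t-1|\le\rho^{t+1}$ and $g_k>0$,
$$\sigma_k\ge\frac{1-\rho}2\,\mathbb E\sum_t(\beta\rho)^tf_t|z_t^k|\ge c .$$
The $\sigma_k$ average to $g_\rho$, because $\sum_kz_t^k=0$. Put $b_k=B\sigma_k/g_\rho$. By (A.11), $b_k\nu\le S\sigma_k/g_\rho\le\tau L\sigma_k\gamma/g_\rho$. Since $\gamma<g_\rho$, (A.13) gives the second inequality of (A.16). The first follows from $\phi^{v^k}\le\phi^v+\lambda$.

*Case $\nu<\lambda$.* Put $b_k=B$. Since $\nu=0$ for $B\ge\zeta$, we have $B\nu\le\zeta\lambda=o(S)$. Let $N=\lceil K/d\rceil$, and let $E$ be the event that the next $N$ years are dry. Let $v^k=v$, except that on $E$, for $t\ge1$,
$$v^k_{N+t}=v_{N+t}-\tfrac12(1-\rho)\rho^{N+t}\operatorname{sgn}z_t^k(R_{N+1},\dots,R_{N+t-1}).$$
This is a schedule.

The plans $(B,v)$ and $(B,v^k)$ agree up to date $N$, and they agree forever off $E$. To see this, we show by backward induction on $n<N$ that, after $n$ dry years, their continuation functions $\phi^{(\cdot)}$ agree on $[0,K-nd]$. If the next year is not dry, the schedules coincide from then on. If it is dry, (A.12) puts both banks in the interval for $n+1$, where the functions agree, or at zero when $n=N-1$. In each case the banks and prices coincide, which completes the induction.

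Thus $\phi^{v^k}(B)=\phi^v(B)\le p$. On $E$ both plans have $B_N=0$. Applying (A.13) at date $N$ gives
$$\Phi_k(B,v)-\Phi_k(B,v^k)\ge\beta^N\,\mathbb P(E)\,\tau L\,(c-o(1)).$$
Neither $N$ nor $\mathbb P(E)>0$ depends on $S$, so (A.16) follows.

**Step 4: Markov strategies.** A *record* is a finite list $m=(B_0;R_1,k_1,\dots,R_{t-1},k_{t-1},R_t)$, with each $k_n\in\{0,\dots,I\}$. It determines a current plan as follows. Start with the plan $(B_0,u\equiv\frac12)$. After date $n$, continue from the planned bank with the schedule $v$ if $k_n=0$, and with $v^{k_n}$ otherwise. Step 3 then gives current balances $b_k(m)$. These are Borel in $m$, since they are built by integration and pointwise limits.

The records form a standard Borel space. Choose a Borel injection $\kappa$ of this space into $(0,1)$. By the Lusin–Souslin theorem, its image and its inverse are Borel. Prescribe for type $k$ the balance
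$$\hat b_k(m)=\frac KJ\Big(\min\big\{\lfloor Jb_k(m)/K\rfloor,J-1\big\}+\kappa(m)\Big).$$
It is feasible, it is within $K/J$ of $b_k(m)$, and it determines $m$.

The current holdings and recharge reveal last period's balances. Suppose that all agents, with at most one exception, held the balances prescribed for some record $m$. This record is unique for $J\ge3$. Append to it the type of the exception, or $0$ if there is none, and then the current recharge. At any other state, including the initial one, start a new record from the actual average bank and the current recharge. In both cases every agent plays the balance prescribed for the resulting record. These strategies are pure, stationary and Markov.

At every state, the previous average bank is within $2K/J$ of the planned one. So all prices are within $C/J$ of the planned prices, both under compliance and after a one-shot deviation. Omit the current income $h_k(p,R)+pb_{j,-}$, which is common to both. By (A.11), a complying agent of type $k$ gets at least
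$$\Phi_k(B,v)-b_k\nu-CS\zeta-O(1/J).$$
A one-shot deviation to $b\ge0$ triggers $v^k$. Since carrying costs are nonnegative, it gives at most
$$\Phi_k(B,v^k)-b\big(p-\phi^{v^k}(B)\big)+O(1/J).$$
By (A.16) and $S\le\gamma\tau L$, compliance is strictly better once $S$ is small and $J$ is large. Payoffs are bounded and discounted, so the one-shot deviation principle shows that these strategies form a Markov equilibrium.

**Step 5: the loss.** Equilibrium play is within $K/J$ of the plan $(0,u\equiv\frac12)$. Keep only the term $t=1$ in (2.3), restricted to $-\zeta^2\le\xi\le-\zeta^2/2$. By (A.15) and $f(w)>0$, the plan loses at least $cS\zeta^2$. By (A.11), (A.14) and the lower bound that follows (A.14), it loses at most $CS\zeta$. At $\xi=0$, (A.15) gives $\delta_1\ge c\sqrt S$. Hence, for all large $J$,
$$cS\zeta^2\le\ell\le CS\zeta,\qquad Q^2\ge cS .$$

For fixed $\tau$, every sufficiently small $S$ is allowed, and this proves part (a). For small $\tau$, take $S=e^{-1/(\gamma\tau)}$. This gives
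$$\liminf_{\tau\to0}\tau\log\underline\Lambda(\tau)\ge-1/\gamma,$$
and the same holds for $Q^2$. Letting $\gamma\uparrow g$ and using Section A.5 proves part (b). ∎
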